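# Passive soft-reset controllers can beat all passive linear controllers in $L_2$ gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonzero passive linear time-invariant controller cannot roll off faster than first order, so it cannot ignore strong high-frequency sensor noise. We show that soft resets remove this limitation. Given a strictly proper, strictly positive real controller and a fast low-pass filter of any order, we construct a strictly passive soft-reset controller that approximates their series connection. It has linear data and one quadratic reset condition. From rest, the $L_2$ error is small relative to the *filtered* input, up to an arbitrarily small multiple of the $H^1$ norm of the input. We then consider a passive linear plant whose sensor noise weight rises with order at least two up to a bandwidth $\Omega$, and we include the control effort in the performance output. As $\Omega\to\infty$, the best $L_2$ gain of incrementally passive controllers, which include all passive linear ones, tends to the open-loop gain. If the given controller is stabilizing, soft-reset controllers tuned to $\Omega$ keep the gain bounded. They nearly recover its noise-free gain when the noise starts at a high enough frequency. Already for a single mass, the ratio of the two gains is unbounded.

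## I. Introduction

Reset control was invented to escape the link between gain and phase that constrains linear feedback. Clegg's integrator [1] has the gain slope of a linear integrator with less phase lag. Horowitz and Rosenbaum [2] used reset elements to reduce the amplification of sensor noise. Later work proved that resets overcome overshoot limitations of linear control [3] and can lower the $L_2$ gain below that of the underlying linear controller [4]; see [5] for a survey. Beating *every* linear controller in $L_2$ gain is a different matter. For unconstrained weighted sensitivity minimization with a linear plant, nonlinear controllers offer no advantage [6].

The comparison is worth revisiting when the controller must be passive, which is the price of stabilizing all passive plants [7]. Optimal linear design under this constraint is studied in [8]. Passivity of reset systems is studied in [9], and in [10] resets are used to make a given controller passive. Le and Teel [11], building on [12], introduced passive soft-reset controllers, in which a differential inclusion replaces the jumps; see also [13]. They proved closed-loop stability with passive plants and illustrated performance by simulation. This leaves open whether such controllers can achieve an $L_2$ gain that no passive linear controller can.

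In this work we show that they can, by an arbitrarily large factor. The reason is the one that motivated [2]: a passive soft-reset controller can reject high-frequency noise as a filter of any prescribed order does (Theorem 1). For a passive linear plant, it can therefore retain the performance of a strictly positive real design under sensor noise of second or higher order and of any finite bandwidth (Theorem 3). As that bandwidth grows, passive linear controllers become no better than the open loop. So do all time-varying or nonlinear controllers that are incrementally passive (Theorem 4). To our knowledge, no unbounded separation of this kind was known.

Our construction keeps an account of absorbed energy and intervenes when the account runs low. That idea comes from time-domain passivity control [14] and energy tanks [15]. Enforcing passivity through resets is the idea of [10]. Nonlinear laws that improve on a given passive linear design also appear in self-powered vibration control [16]. The new point is a worst-case bound on the error caused by the interventions, uniform in the strength of the noise.

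Section III studies the energy balance of a filtered linear controller. The soft-reset controller is built in Section IV. Section V treats its interconnection with a passive plant, and Section VI contains an illustration.

## II. Notation

For $a\in\mathbb R$, let $a_\pm:=\max\{\pm a,0\}$. We set $\mathrm{SGN}(a):=\{\mathrm{sign}(a)\}$ for $a\ne0$ and $\mathrm{SGN}(0):=[-1,1]$. Signals are locally square integrable and vanish for negative times. We write $\langle g,h\rangle_T:=\int_0^Tg^\top h$ and $\|g\|_T^2:=\langle g,g\rangle_T$. For a transfer function $H$, the zero-state response to $g$ is $Hg$.

Given $T>0$ and $\delta\in(0,1]$, we use
$$\rho(t):=e^{-\delta(T-t)},\qquad \|g\|_\rho^2:=\int_0^T\rho|g|^2,\qquad I:=[(T-1)_+,T].$$
If $H$ is proper and rational with poles in $\mathrm{Re}\,s<-\delta/2$, then
$$\|Hg\|_\rho\le\sup_{\mathrm{Re}\,s=-\delta/2}|H(s)|\;\|g\|_\rho. \tag{1}$$
If $g$ is absolutely continuous and $g(0)=0$, then
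$$\rho(t)|g(t)|^2\le\|g\|_\rho^2+2\|g\|_\rho\|\dot g\|_\rho\qquad\forall t\in[0,T]. \tag{2}$$

## III. Passive linear controllers and roll-off

We start from a linear design $K_0(s)=C_0(s\,\mathrm{Id}-A_0)^{-1}B_0$ with $m$ inputs and $m$ outputs.

**Assumption 1** (*Strict positive realness*). There exists $P_0=P_0^\top>0$ such that $A_0^\top P_0+P_0A_0<0$ and $P_0B_0=C_0^\top$. ■

Fix $\delta\in(0,1]$ with $A_0^\top P_0+P_0A_0\le-3\delta P_0$, and fix an integer $n\ge1$. For $\tau\in(0,1]$ and an input $u$, define
$$F_\tau(s):=(1+\tau s)^{-n},\qquad f:=F_\tau u,\qquad v:=F_\tau K_0f,\qquad p:=u^\top v. \tag{3}$$
In Sections III and IV, $C$ denotes positive constants that depend only on $K_0$ and $n$.

The map $u\mapsto v$ rolls off quickly, and it is not passive unless it is zero. Large noise can make the absorbed energy $\int p$ very negative while $f$ stays small. The next lemma shows that withholding a fraction $\sqrt\tau$ of the outgoing power $p_-$ repairs the balance at most times, up to a small deficit. No bound on $u$ is assumed.

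**Lemma 1.** *Suppose Assumption 1 holds and $\|f\|_\rho\le1$. Then $\|v\|_\rho+\|\dot v\|_\rho\le C$, and $\rho|v|^2\le C$ on $[0,T]$. Moreover, for all $t\in I$ outside a set of measure at most $2n\sqrt\tau$,*
$$\int_0^t\rho^3\,(p+\sqrt\tau\,p_-)\ \ge\ \frac{|v(t)|^2}{C}-C\sqrt\tau. \tag{4}$$

*Proof.* Let $v_0:=K_0f$, with state $\xi$. By (1), the norms $\|\cdot\|_\rho$ of $v_0$, $\dot v_0$ and $v$ are at most $C$, and
$$\|v-v_0\|_\rho\le C\tau,\qquad\|v^{(i)}\|_\rho\le C\tau^{1-i}\quad(1\le i\le n). \tag{5}$$
By (2), we have $\rho(|v|^2+|v_0|^2)\le C$ and $\rho|v-v_0|^2\le C\tau$. The function $V_0:=\frac12\xi^\top P_0\xi$ satisfies $\dot V_0\le f^\top v_0-3\delta V_0$. Hence, for $t\in I$,
$$b(t):=\int_0^t\rho^3f^\top v_0\ \ge\ \rho(t)^3V_0(t)\ \ge\ \frac{|v(t)|^2}{C}-C\tau. \tag{6}$$

Fix a smooth function $\Phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $t\in I$ and $0<h\le\tau$, put $g(t'):=\Phi((t-t')/h)\rho(t')^3v(t')$. Since $u=(1+\tau\frac{d}{dt})^nf$, integration by parts gives
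$$\int u^\top g=\sum_{j=0}^n\binom nj(-\tau)^j\int f^\top g^{(j)}.$$
The term $j=0$ differs from $b(t)$ by at most $C(\tau+\sqrt h)$.

For $j\ge1$, expand $g^{(j)}$ by the Leibniz rule. Consider a term with $l$ derivatives on $\Phi$ and $i$ derivatives on $v$, where $l+i\le j$.

- If $l=0$, it contributes at most $C\tau$, by (5).
- If $l\ge1$ and $i\ge1$, it contributes at most $C\tau(\tau/h)^l$, again by (5).
- If $l\ge1$ and $i=0$, it is supported in $[t-h,t]$ and contributes at most $C\sqrt h(\tau/h)^l$.

Also, $\int_0^t\rho^3p-\int u^\top g\ge-\int_{t-h}^t\rho^3p_-$. Thus, for some $C_1>0$ depending only on $K_0$ and $n$,
$$\int_0^t\rho^3p\ \ge\ b(t)-C_1\sqrt\tau\Big(\frac\tau h\Big)^n-\int_{t-h}^t\rho^3p_-. \tag{7}$$

We now let $h$ shrink as the withheld energy grows. Define
$$Z_0:=2C_1\sqrt\tau,\qquad Z(t):=Z_0+\sqrt\tau\int_0^t\rho^3p_-,\qquad h(t):=\tau\Big(\frac{Z_0}{Z(t)}\Big)^{1/n}.$$
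With $h=h(t)$, inequality (7) shows that the left side of (4) is at least
$$b(t)-Z_0+\frac{Z(t)}2-\frac{Z(t)-Z(t-h(t))}{\sqrt\tau}.$$
Let $q:=1-\sqrt\tau/2$. By (6), inequality (4) holds unless $Z(t-h(t))<qZ(t)$.

Let $t$ be such an exceptional time, and choose the integer $i$ with $Z_0q^{-i}\le Z(t)<Z_0q^{-i-1}$. Then $Z(t-h(t))<Z_0q^{-i}$, so $i\ge1$. Since $Z$ is continuous and nondecreasing, the first time $t_i$ at which it reaches $Z_0q^{-i}$ lies in $(t-h(t),t]$. Since $h(t)\le\tau q^{i/n}$, we get $t\in[t_i,t_i+\tau q^{i/n}]$. These intervals have total length at most
$$\tau\sum_{i\ge1}e^{-i\sqrt\tau/(2n)}\le2n\sqrt\tau.\qquad■$$

## IV. Passive soft-reset controllers with roll-off

A *linear soft-reset controller* is the differential inclusion of [11] with linear data and a constant $\gamma>0$:
$$\begin{aligned}\dot x_c&\in A_cx_c+B_cu_c-\gamma\big(\mathrm{SGN}(\varphi(x_c,u_c))+1\big)(x_c-R_cx_c),\\ y_c&=C_cx_c+D_cu_c,\end{aligned} \tag{8}$$
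where $\varphi$ is a quadratic form. The right side is outer semicontinuous, has compact convex values, and grows linearly. Hence solutions exist on $[0,\infty)$ for every input. They need not be unique, and our statements apply to all of them.

We call (8) *strictly passive* if there are $a_1,a_2>0$ and a function $V_c$ with $a_1|x_c|^2\le V_c(x_c)\le a_2|x_c|^2$ such that, for all inputs, all solutions and all $T\ge0$,
$$V_c(x_c(T))-V_c(x_c(0))\le\langle u_c,y_c\rangle_T-a_1\big(\|u_c\|_T^2+\|x_c\|_T^2\big). \tag{9}$$
In contrast to [11], we do not start from a passive hard-reset system, and we do not require $V_c$ to be convex or differentiable.

Our controller has three parts. Write $u:=u_c$. The first part is a stable realization of the cascade (3), which produces $v$.

The second part consists of two reset elements that track $v$:
$$\dot\zeta_i=k_i(v-\zeta_i)-\sigma\zeta_i\quad(i=1,2),\qquad\sigma\in\gamma(\mathrm{SGN}(\varphi)+1). \tag{10}$$
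Here $k_1=k\ge2$, $k_2=\kappa k$ with $\kappa\ge1$, and $\gamma=k^3$. The output is
$$y_c:=r+\varepsilon u,\qquad r:=\sqrt\tau\,\zeta_1+(1-\sqrt\tau)\,\zeta_2. \tag{11}$$

The third part estimates the absorbed energy with two Laguerre filter chains of length $L$. With $u^0:=u$ and $r^0:=r$, let, for $j=1,\dots,L$,
$$\begin{aligned}\dot\alpha_j&=-2\delta\alpha_j+\sqrt{2\delta}\,u^{j-1},& u^j&:=u^{j-1}-\sqrt{2\delta}\,\alpha_j,\\ \dot\beta_j&=-2\delta\beta_j+\sqrt{2\delta}\,r^{j-1},& r^j&:=r^{j-1}-\sqrt{2\delta}\,\beta_j.\end{aligned}$$
Each section has transfer function $s/(s+2\delta)$. The derivative of $e:=\sum_j\alpha_j^\top\beta_j$ telescopes to
$$\dot e=-2\delta e+u^\top r-\mu,\qquad\mu:=(u^L)^\top r^L. \tag{12}$$
The reset condition is given by
$$\varphi:=-u^\top(\zeta_1+v/\kappa)-\delta e. \tag{13}$$

This controller has the form (8), where $R_c$ sets $\zeta_1$ and $\zeta_2$ to zero and leaves the other states unchanged. Resets occur when the first element returns power too quickly relative to $e$. They suppress that element, which withholds the fraction $\sqrt\tau$ required by Lemma 1. The second element recovers much faster and is suppressed only when $e$ is nearly exhausted. The term $v/\kappa$ releases the resets when power starts to flow in.

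**Theorem 1.** *Suppose Assumption 1 holds and $n\ge1$. There exists $C_*$, depending only on $K_0$ and $n$, with the following property. For every $\tau\in(0,1]$ and $\varepsilon>0$ there is a strictly passive linear soft-reset controller such that*
$$\|y_c-K_0F_\tau u_c\|_T\le C_*\tau^{1/4}\|F_\tau u_c\|_T+\varepsilon\big(\|u_c\|_T+\|\dot u_c\|_T\big) \tag{14}$$
*for all $T\ge0$, all absolutely continuous inputs with $u_c(0)=0$ and $\|\dot u_c\|_T<\infty$, and all solutions with $x_c(0)=0$.*

*Proof.* It suffices to take $\varepsilon\le1$ and prove (14) with $C\varepsilon$ in place of $\varepsilon$. The parameter $\kappa$ is fixed in Step 4 in terms of $K_0,n,\tau,\varepsilon$ only. Then $k$ is taken large, and finally $L$. Constants $C'$ may depend on all controller parameters. Along a solution, $\sigma(\cdot)$ denotes a measurable selection in (10).

*Step 1: the reset elements act as variable gains.* Define scalars $\theta_i\in(0,1]$ by
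$$\dot\theta_i=k_i(1-\theta_i)-\sigma\theta_i,\qquad\theta_i(0)=1. \tag{15}$$
Since $\frac d{dt}(\kappa\theta_1-\theta_2)\ge-(k+\sigma)(\kappa\theta_1-\theta_2)$, we have $\theta_2\le\kappa\theta_1$. The errors $\tilde\zeta_i:=\zeta_i-\theta_iv$ satisfy $\dot{\tilde\zeta}_i=-(k_i+\sigma)\tilde\zeta_i-\theta_i\dot v$. Therefore
$$\frac d{dt}|\zeta_i|^2\le k_i|v|^2-(k_i+2\sigma)|\zeta_i|^2,\qquad\frac d{dt}|\tilde\zeta_i|^2\le\frac{|\dot v|^2}k-k|\tilde\zeta_i|^2. \tag{16}$$

Put $E:=|\tilde\zeta_1|+|\tilde\zeta_2|+|\zeta_1|\mathbf 1_{\{\varphi>0\}}$, and let $\|\cdot\|$ stand for either $\|\cdot\|_T$ or $\|\cdot\|_\rho$. We have $\|v\|+\|\dot v\|\le C\|u\|+C'|x_c(0)|$, and $\sigma=2k^3$ when $\varphi>0$. Integrating (16) with the corresponding weight gives
$$\|\zeta_1\|+\|\zeta_2\|+k\|E\|\le C\|u\|+C'|x_c(0)|. \tag{17}$$
By (10), it follows that $\|r+\dot r\|\le C(\kappa k+\gamma)\|u\|+C'|x_c(0)|$.

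On the lines $\mathrm{Re}\,s=0$ and $\mathrm{Re}\,s=-\delta/2$ we have $|s/(s+2\delta)|<1$. Thus $(s/(s+2\delta))^L/(s+1)\to0$ uniformly on both lines as $L\to\infty$. We can therefore choose $L$ so that, in both norms,
$$\|r^L\|\le\|u\|/k+C'|x_c(0)|,\qquad\|u^L\|\le\|u\|+C'|x_c(0)|.$$
Define $\Gamma:=(\kappa+1)|u|E+|\mu|$. The Cauchy–Schwarz and Young inequalities give
$$\int_0^T\Gamma\le\frac{C\kappa}k\|u\|_T^2+C'|x_c(0)|^2,\qquad\int_0^T\rho\Gamma\le\frac{C\kappa}k\|u\|_\rho^2+C'|x_c(0)|^2. \tag{18}$$

Finally, with $p=u^\top v$, we have
$$\theta_1p_-\le\delta e_++|u|E. \tag{19}$$
This is trivial if $p\ge0$. If $p<0$ and $\varphi\le0$, it follows from $-u^\top\zeta_1\le\delta e$. If $\varphi>0$, it follows from $\theta_1|v|\le|\zeta_1|+|\tilde\zeta_1|$.

*Step 2: strict passivity.* When $e<0$, inequality (19) and $\theta_2\le\kappa\theta_1$ give
$$u^\top r\ge-\kappa\theta_1p_--|u|E\ge-(\kappa+1)|u|E.$$
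With (12), this implies, almost everywhere,
$$\tfrac d{dt}e_-\le-2\delta e_-+\Gamma. \tag{20}$$
Integrating (12) and (20), we obtain
$$\langle u,r\rangle_T=e(T)-e(0)+\int_0^T(2\delta e+\mu)\ge-e_+(0)-2\int_0^T\Gamma.$$
By (11) and (18), for large $k$,
$$\langle u,y_c\rangle_T\ge\tfrac\varepsilon2\|u\|_T^2-C'|x_c(0)|^2.$$
All linear blocks are stable, so (16) gives $|x_c(T)|^2+\|x_c\|_T^2\le C'(|x_c(0)|^2+\|u\|_T^2)$. Hence there are $a_1,a_2>0$ with
$$a_1\big(|x_c(T)|^2+\|x_c\|_T^2+\|u\|_T^2\big)-\langle u,y_c\rangle_T\le a_2|x_c(0)|^2.$$
Let $V_c(x)$ be the supremum of the left side over all $T\ge0$, inputs, and solutions starting at $x$. Taking $T=0$ gives the lower bound on $V_c$. Concatenating solutions gives (9).

*Step 3: a lower bound on $e$.* From now on, $x_c(0)=0$ and $u$ is as in the theorem. Fix $T>0$ and put
$$W^2:=\|f\|_\rho^2+\varepsilon^2\big(\|u\|_\rho^2+\|\dot u\|_\rho^2\big).$$
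We will show that, for large $k$,
$$\int_I|r-v|^2\le C\sqrt\tau\,W^2. \tag{21}$$
The case $W=0$ is trivial, so by positive homogeneity we may assume $W=1$. We write $o(1)$ for quantities that tend to zero as $k\to\infty$ with $\tau,\varepsilon,\kappa$ fixed, uniformly over $T$, inputs and solutions.

By (2), $\rho|u|^2\le C/\varepsilon^2$. By (16) and Lemma 1, $\rho|\tilde\zeta_1|^2\le C/k$. By (18) and (20), $\rho e_-\le\int_0^T\rho\Gamma=o(1)$. Hence
$$\lambda:=\kappa\sup_{[0,T]}\rho\,\big(|u||\tilde\zeta_1|+\delta e_-\big)=o(1).$$
Whenever $\sigma>0$ we have $\varphi\ge0$, and so
$$(\theta_1+1/\kappa)\,p\le|u||\tilde\zeta_1|-\delta e. \tag{22}$$
Consequently $\pi:=(\rho p-\lambda)_+$ vanishes whenever $\sigma>0$. Using (15) and integrating by parts,
$$k_i\int_0^T\pi(1-\theta_i)=\int_0^T\pi\dot\theta_i\le2\int_0^T\Big|\frac d{dt}(\rho p)\Big|\le\frac C\varepsilon.$$
Since $\rho p_+\le\pi+\lambda$ and $\int_0^T\rho^2\le1/(2\delta)$, it follows that
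$$\int_0^T\rho^3(1-\theta_i)p_+=o(1),\qquad i=1,2. \tag{23}$$

Now substitute $\zeta_i=\theta_iv+\tilde\zeta_i$ into (12). Bound $\theta_1p_-$ by (19) and $\theta_2p_-$ by $p_-$. Using $e_+=e+e_-$, we find
$$\dot e\ge-3\delta e+p+\sqrt\tau\,p_--\delta e_--\Gamma-\sum_{i=1}^2(1-\theta_i)p_+.$$
Multiply by $\rho^3$ and integrate. The last three terms contribute $o(1)$. By Lemma 1, for $t\in I$ outside a set of measure at most $2n\sqrt\tau$,
$$\rho(t)^3e(t)\ge|v(t)|^2/C-C\sqrt\tau-o(1).$$
Since $|v|\le C$ on $I$, we conclude that
$$\int_{I\cap\{e<2\sqrt\tau\}}|v|^2\le C\sqrt\tau+o(1). \tag{24}$$

*Step 4: the second element stays on while $e$ is not small.* On $I$ we have $|p|\le C_2/\varepsilon$, where $C_2\ge1$ depends only on $K_0$ and $n$. Set
$$\theta_*:=\frac{\delta\varepsilon\sqrt\tau}{4C_2},\qquad\kappa:=\frac1{\theta_*\sqrt\tau}.$$
Suppose that $\sigma>0$ and $e>\sqrt\tau$ at some time in $I$. For large $k$, (22) gives $(\theta_1+1/\kappa)|p|\ge\delta\sqrt\tau/2$. Thus $\theta_1+1/\kappa\ge2\theta_*$, and so $\theta_1\ge\theta_*$.

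Let $\chi:=\min\{1,(e/\sqrt\tau-1)_+\}$. We have just shown that $\chi\sigma\le\sigma\theta_1/\theta_*$ on $I$. By (15), $\int_I\sigma\theta_1\le k+1$. Therefore
$$\kappa k\int_I\chi(1-\theta_2)=\int_I\chi\dot\theta_2+\int_I\chi\sigma\theta_2\le1+\frac1{\sqrt\tau}\int_I|\dot e|+\frac{k+1}{\theta_*}.$$
By Step 1, $\int_0^T\rho(|u||r|+|\mu|)\le C/\varepsilon^2$. Then (12) gives $\int_I|\dot e|\le C/\varepsilon^2$. Dividing by $\kappa k$,
$$\int_{I\cap\{e\ge2\sqrt\tau\}}(1-\theta_2)\le\sqrt\tau+o(1). \tag{25}$$

*Step 5: conclusion.* We have $|r-v|\le\sqrt\tau|v|+(1-\theta_2)|v|+E$. Hence (17), (24) and (25) give (21) for large $k$.

Apply (21) at the terminal times $T,T-1,T-2,\dots$ and add. At each time the weights sum to at most $(1-e^{-\delta})^{-1}$, so
$$\|r-v\|_T\le C\tau^{1/4}\big(\|f\|_T+\varepsilon\|u\|_T+\varepsilon\|\dot u\|_T\big).$$
Finally, $y_c-K_0f=(r-v)+\varepsilon u+(F_\tau-1)K_0f$, and $\|(F_\tau-1)K_0\|_\infty\le C\tau$. ■

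The essential feature of (14) is that $C_*$ does not depend on $\varepsilon$. With the filter fixed, the sensitivity to what it removes can be made as small as desired. Strict passivity holds for all inputs, smooth or not.

## V. Negative feedback interconnection with a passive plant

We first verify that these controllers have the stability guarantee obtained in [11, Theorem 2], for the same class of plants. Consider
$$\dot x_p=f_p(x_p,u_p),\qquad y_p=h_p(x_p). \tag{26}$$

**Assumption 2.** The plant (26) has the following properties.

1. (*Continuity*) Both $f_p$ and $h_p$ are continuous.
2. (*Passivity*) Some continuously differentiable, positive definite, radially unbounded $V_p$ satisfies $\nabla V_p(x_p)^\top f_p(x_p,u_p)\le h_p(x_p)^\top u_p$ everywhere.
3. (*Detectability*) Bounded solutions with $u_p\equiv y_p\equiv0$ converge to zero. ■

**Theorem 2.** *Suppose Assumption 2 holds and (8) is strictly passive. Then the origin of the interconnection $u_p=y_c$, $u_c=-y_p$ is globally asymptotically stable.*

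*Proof.* By (9), the quantity $V_p+V_c+a_1(\|u_c\|_t^2+\|x_c\|_t^2)$ is nonincreasing in $t$. Thus the origin is stable, solutions are bounded, and $u_c$ and $x_c$ are square integrable. These two signals are uniformly continuous, so they tend to zero, and so does $u_p$.

It follows that $V_p(x_p(t))$ has a limit $\ell$. By the Arzelà–Ascoli theorem, a sequence of time shifts of $x_p$ converges locally uniformly to a bounded solution with $u_p\equiv y_p\equiv0$ and $V_p\equiv\ell$. Detectability gives $\ell=0$. ■

To compare performance, we take a linear plant with a disturbance $d$:
$$\dot x_p=A_px_p+B_pu_p+B_dd,\qquad y_p=C_px_p,\qquad z=C_zx_p. \tag{27}$$
The measurement is corrupted by noise:
$$u_p=y_c,\qquad u_c=-y_p+Nw,\qquad N(s):=\frac{(\tau s)^n}{(1+s/\Omega)^{n+1}},\quad\tau,\Omega>0. \tag{28}$$
For large $\Omega$, the weight $N$ crosses unit magnitude near the frequency $1/\tau$ and keeps rising up to about $\Omega$. Such a weight is the usual way to request roll-off of order $n$ in $H_\infty$ design.

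The *gain* of the loop is the least $G\in[0,\infty]$ such that
$$\|(z,u_p)\|_T\le G\,\|(d,w)\|_T$$
for all $T$, all inputs $(d,w)$ and all solutions starting from rest. We set $G=\infty$ if some input admits no solution. The gain obtained with $u_p\equiv0$ is denoted by $G_{\rm open}$.

**Theorem 3.** *Suppose Assumption 1 holds and the feedback $u_p=-K_0y_p$ makes the closed loop with (27) exponentially stable, with gain $G_0$ from $d$ to $(z,u_p)$. Let $n\ge1$. Then there exist $\tau_0,c>0$ such that, for all $\tau,\Omega>0$, some strictly passive linear soft-reset controller achieves in (27)–(28) the gain bound*
$$G\le G_0+c\,\tau_1^{1/4}(\tau/\tau_1)^n,\qquad\tau_1:=\min\{\tau,\tau_0\}.$$
*The controller may depend on $\Omega$, but the bound does not. For $\tau\le\tau_0$ the bound is $G_0+c\tau^{1/4}$.*

*Proof.* Take $\tau_0\le1$, and use Theorem 1 with $\tau_1$ in place of $\tau$. Write $F:=F_{\tau_1}$ and $\Lambda:=(\tau/\tau_1)^n$. In this proof, $c$ denotes constants that depend only on the plant, $K_0$ and $n$.

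The loop is the nominal one with $\Delta:=y_c+K_0y_p$ added to the control. Exponential stability gives
$$\|y_p\|_T+\|\dot y_p\|_T\le c(\|d\|_T+\|\Delta\|_T),\qquad\|(z,u_p)\|_T\le G_0\|d\|_T+c\|\Delta\|_T. \tag{29}$$
The plant and $N$ are strictly proper, so (14) applies to $u_c$. Moreover,
$$\Delta=(y_c-K_0Fu_c)+K_0(1-F)y_p+K_0FNw.$$
At $s=\mathrm i\omega$ we have
$$|K_0|\le\frac c{1+|\omega|},\qquad|1-F|\le n\tau_1|\omega|,\qquad|FN|\le\Lambda\min\{1,\tau_1|\omega|\}.$$
Choose $\varepsilon:=\tau_1^{1/4}/(1+\|N\|_\infty+\|sN\|_\infty)$. Then (14) and (29) yield
$$\|\Delta\|_T\le c\tau_1^{1/4}\big(\|d\|_T+\|\Delta\|_T+\Lambda\|w\|_T\big).$$
Choose $\tau_0$ with $c\tau_0^{1/4}\le1/2$, solve for $\|\Delta\|_T$, and substitute into (29). ■

The proof uses the plant only through (29) and $y_p(0)=0$. It therefore also bounds the solutions of nonlinear loops that satisfy these conditions.

We now turn to the competing controllers. A causal operator $\mathcal K$ is *incrementally passive* if
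$$\langle u-\tilde u,\mathcal Ku-\mathcal K\tilde u\rangle_T\ge0\qquad\text{for all }u,\tilde u,T.$$
Every passive linear controller has this property, whatever its order and whether or not it is time invariant. Let $G_{\rm inc}(\Omega)$ be the infimum of the gain of (27)–(28) over all incrementally passive controllers.

**Theorem 4.** *Suppose the transfer function $P$ from $u_p$ to $y_p$ in (27) is passive, that is, $\langle u,Pu\rangle_T\ge0$ for all $u$ and $T$. Let $n\ge2$ and $\tau>0$. Then*
$$\lim_{\Omega\to\infty}G_{\rm inc}(\Omega)=G_{\rm open}.$$

*Proof.* The zero controller shows that $G_{\rm inc}(\Omega)\le G_{\rm open}$. Suppose that, along a sequence $\Omega\to\infty$, incrementally passive controllers achieve gain at most $G<\infty$. We must show that $G_{\rm open}\le G$.

Fix $d$ and $T$, and let $(y_d,z_d)$ be the open-loop response to $d$. Let $u$ be a control signal produced by the input $(d,0)$, and $\tilde u$ one produced by an input $(0,w)$. With $\nu:=Nw$, the two controller inputs are $-Pu-y_d$ and $-P\tilde u+\nu$. Incremental passivity and passivity of $P$ give, for $t\le T$,
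$$\langle y_d+\nu,u-\tilde u\rangle_t\le-\langle P(u-\tilde u),u-\tilde u\rangle_t\le0.$$
Using the gain bound for $u$ and $\tilde u$, we obtain
$$\langle\nu,u\rangle_t\le G\|y_d\|_T\big(\|d\|_T+\|w\|_t\big)+G\|\nu\|_t\|w\|_t. \tag{30}$$

We choose $\nu$ to be a short pulse ending at $t$. Let $\psi$ be smooth, supported in $(0,1)$, with integral one. Let $\tilde\psi$ be obtained by integrating $\psi$ from zero $n$ times and then applying $(1+\frac d{dt})^{n+1}$. For $t\in[1/\Omega,T]$ and a unit vector $a\in\mathbb R^m$, take
$$w(t'):=a\,\tau^{-n}\Omega^{(1-n)/2}\,\tilde\psi(\Omega(t'-t)+1).$$
Then
$$\nu(t')=a\,\Omega^{(n+1)/2}\,\psi(\Omega(t'-t)+1).$$
We have $\|w\|_t=O(\Omega^{-n/2})$ and $\|\nu\|_t=O(\Omega^{n/2})$. The right side of (30) is therefore bounded, uniformly in $a$, $t$ and $\Omega\ge1$. Maximizing over $a$ gives
$$\Big|\int\Omega\,\psi(\Omega(t'-t)+1)\,u(t')\,dt'\Big|=O\big(\Omega^{(1-n)/2}\big)$$
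uniformly for $t\in[1/\Omega,T]$.

The integral is a mollification of $u$ at scale $1/\Omega$, and it tends to zero because $n\ge2$. Also, $\|u\|_T\le G\|d\|_T$. Testing against smooth functions supported in $(0,T)$ shows that $u\to0$ weakly in $L_2[0,T]$. Hence the corresponding output $z$ tends weakly to $z_d$, and $\|z_d\|_T\le G\|d\|_T$. Since $d$ and $T$ were arbitrary, $G_{\rm open}\le G$. ■

Theorems 3 and 4 give the separation for any passive plant (27) and any $n\ge2$. Suppose some stabilizing $K_0$ satisfying Assumption 1 improves on the open loop in the absence of noise. Then, for small $\tau$ and all sufficiently large $\Omega$, a strictly passive soft-reset controller has smaller gain than every incrementally passive controller. If $G_{\rm open}=\infty$, as happens when $d$ excites an undamped mode visible in $z$, the ratio of the gains is unbounded for every $\tau>0$.

## VI. Illustration

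Consider a unit mass with velocity $x_p$, a force disturbance, and a noisy velocity measurement:
$$\dot x_p=u_p+d,\qquad y_p=z=x_p.$$
Here $G_{\rm open}=\infty$. Fix $n\ge2$.

*Arbitrary controllers.* No controller, passive or not, achieves $G<1$. Otherwise the input $d\equiv1$, $w\equiv0$ would give $x_p(T)\ge T-\sqrt T\|u_p\|_T\ge(1-G)T$ for all $T$. This contradicts $\|x_p\|_T\le G\sqrt T$.

*Passive soft-reset controllers.* For $g\ge1$, the controller $K_0(s)=g/(1+s/(4g))$ satisfies Assumption 1 and is stabilizing. Its noise-free gain satisfies
$$G_0^2=\sup_\omega\frac{1+g^2+\omega^2/(16g^2)}{g^2+\omega^2/2+\omega^4/(16g^2)}=1+g^{-2}.$$
By Theorem 3, for every $\eta>0$ and all sufficiently small $\tau$, strictly passive soft-reset controllers achieve $G\le1+\eta$ for every $\Omega$. They are thus nearly optimal among all controllers.

*Passive linear controllers.* Theorem 4 gives $G_{\rm inc}(\Omega)\to\infty$. For a time-invariant positive real controller $K$ with finite gain $G$, the divergence can be made explicit.

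The transfer functions $d\mapsto z$ and $w\mapsto u_p$ are $1/(s+K)$ and $QN$, where $Q:=sK/(s+K)$ is positive real. Both are bounded by $G$ in the right half-plane. At $s_0:=1/(2G)\le1/2$, the first bound gives $K(s_0)\ge s_0$, and hence $Q(s_0)\ge s_0/2$.

By the Herglotz representation, $sQ(s)$ is nondecreasing on the positive real axis. For $\Omega\ge1/2$ we therefore have $Q(\Omega)\ge1/(8G^2\Omega)$. The bound $Q(\Omega)N(\Omega)\le G$ now yields
$$G\ge\Big(\frac{\tau^n\Omega^{n-1}}{2^{n+4}}\Big)^{1/3}.$$

## VII. Conclusions

Passivity does not limit a controller to first-order rejection of sensor noise. That limit comes from incremental passivity, which passive linear controllers always have and reset controllers need not have. A soft-reset controller with linear data and one quadratic reset condition can be strictly passive and still reject noise to any prescribed order, in the sense of (14). It stabilizes all detectable passive plants of the form (26), and on a passive linear plant its $L_2$ gain can be smaller than that of every passive linear controller by an arbitrarily large factor.

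The construction establishes what is achievable and makes no attempt at economy. Only $2m$ states are reset, but the internal rates and the number of linear states grow as $\varepsilon\to0$. We do not claim that the exponent $1/4$ is optimal. We also do not know whether the same performance is possible with linear data and a strongly convex energy function.
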